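# Strong Mixing of Autoregressions with I.I.D. Innovations: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory for regressions with autoregressive errors often assumes that the errors are $\alpha$-mixing. We determine exactly when they are, for causal models of finite order whose innovations are i.i.d., non-constant and have a finite logarithmic moment. A scalar ARMA process with a non-trivial autoregressive part is $\alpha$-mixing if and only if, at some horizon, the forecast error of its autoregressive state satisfies Cramér's condition. Otherwise every mixing coefficient equals $1/4$. In the mixing case, the rate is geometric if and only if the innovation has a moment of some positive order. The same holds for vector autoregressions of any fixed dimension, once degenerate directions are removed. The innovations need not have a density component, and we exhibit an AR(1) process that is geometrically $\alpha$-mixing but not $\beta$-mixing.

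**JEL classification:** C01, C22, C32

## 1 Introduction

Mixing conditions are a standard way of carrying statistical theory from independent data to time series, and they are now common in high-dimensional work. Wong, Li and Tewari (2020) study the Lasso under $\alpha$-mixing for Gaussian processes and under $\beta$-mixing for sub-Weibull processes. Chronopoulos, Chrysikou and Kapetanios (2022), henceforth CCK, develop a GLS Lasso for errors that follow a finite autoregression and are geometrically $\alpha$-mixing; see also Nobari and Gibberd (2024) on that estimator. To know which error processes such a theory covers, one has to know when an autoregression is $\alpha$-mixing.

The question has a long history. Strong mixing was introduced by Rosenblatt (1956). Sufficient conditions for linear processes were studied by Chanda (1974), Gorodetskii (1977), Withers (1981) and Pham and Tran (1985), all under regularity conditions on an innovation density. Mokkadem (1988) treated ARMA processes with absolutely continuous innovations. Athreya and Pantula (1986) used Harris recurrence, for which an absolutely continuous component is enough. Every sufficient condition known to us gives some finite weighted sum of innovations such a component. For autoregressions, these conditions deliver the stronger property of $\beta$-mixing.

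In the other direction, Andrews (1984) showed that an AR(1) process with Bernoulli innovations and coefficient in $(0,1/2]$ is not $\alpha$-mixing. This example is a common motivation for other dependence concepts, such as those of Doukhan and Louhichi (1999) and Wu (2005), or the near-epoch dependence used by Adamek, Smeekes and Wilms (2023). The positive and negative results leave open the innovation laws with a singular continuous part. Remark 1 of CCK proposes, as a necessary and sufficient condition, that the innovation law be continuous with unbounded support. That condition is not necessary. If "continuous" means atomless, we show that it is not sufficient either.

We give the exact condition for causal finite-order models with non-constant i.i.d. innovations that have a finite logarithmic moment. It is Cramér's condition, familiar from Edgeworth expansions, imposed on a multi-step forecast error. The result covers scalar ARMA processes, invertible or not, and vector autoregressions. It also identifies when the rate is geometric. For a scalar model with rational autoregressive coefficients, it reduces to Cramér's condition on the innovation itself.

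The difficult direction is sufficiency. All transition probabilities may be singular with respect to the stationary law, so the usual minorisation and coupling arguments are unavailable. Fourier analysis alone also fails, because the gain from Cramér's condition at each step may be much smaller than the loss from the contraction of volume. We therefore split the innovations into two interleaved halves. One half spreads the state out at almost the maximal exponential rate, and the other supplies Fourier decay. Shmerkin (2014) used such a splitting to prove absolute continuity of Bernoulli convolutions, with the spreading supplied by Hochman (2014) outside an exceptional set of parameters. Our main step is to prove spreading for *every* stable invertible matrix, provided no non-zero linear combination of the innovation is purely atomic.

Section 2 states the results for scalar processes, and Section 3 those for vector autoregressions. Section 4 gives examples and Section 5 discusses limitations. All proofs are in the Supplement that follows the references.

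### Setup and notation

For a strictly stationary process $\{Y_t\}$, let
$$\alpha_Y(n)=\sup_{F,G}|P(F\cap G)-P(F)P(G)|,\qquad \beta_Y(n)=E\sup_G|P(G\mid Y_t,\,t\le0)-P(G)|,$$
where $F\in\sigma(Y_t:t\le0)$ and $G\in\sigma(Y_t:t\ge n)$. The process is $\alpha$-mixing or $\beta$-mixing if the corresponding coefficients tend to zero. Always $\alpha_Y(n)\le1/4$ and $2\alpha_Y(n)\le\beta_Y(n)\le1$. For a Markov chain, the past and future may be replaced by $Y_0$ and $Y_n$ (Bradley, 2005).

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the Lebesgue $L^p$ norm, and $B$ for the closed unit ball. The Fourier transform is $\widehat\mu(\xi)=\int e^{i\xi'x}\mu(dx)$. Positive constants $c,C$ may depend on the model and may change from line to line.

A random vector with law $\mu$ satisfies *Cramér's condition* if
$$\limsup_{\|\xi\|\to\infty}|\widehat\mu(\xi)|<1 .$$
This implies $\sup_{\|\xi\|\ge1}|\widehat\mu(\xi)|<1$. A law is *purely atomic* if it is carried by a countable set. Such a law has an almost periodic characteristic function and fails Cramér's condition. Hence, if $X$ satisfies the condition, no $\xi'X$ with $\xi\ne0$ is purely atomic.

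## 2 Theoretical considerations

Let $L$ be the lag operator and consider
$$\phi(L)u_t=\theta(L)\varepsilon_t,\qquad \phi(z)=1-\sum_{j=1}^q\phi_jz^j,\qquad \theta(z)=\sum_{j=0}^m\theta_jz^j, \tag{1}$$
with $\theta_0=1$ and $\theta_m\neq0$. The error model of CCK has $m=0$.

**Assumption 1.** $q\ge1$, $\phi_q\ne0$, and $\phi(z)\ne0$ for $|z|\le1$. The polynomials $\phi$ and $\theta$ have no common zero.

**Assumption 2.** The $\varepsilon_t$ are i.i.d. and not almost surely constant, and $E\log^+|\varepsilon_t|<\infty$.

**Remark 1.** The logarithmic moment makes the series for the causal stationary solution converge, and $\{u_t\}$ denotes that solution. The zeros of $\theta$ may lie inside, on or outside the unit circle. The excluded case $q=0$ is finitely dependent and therefore mixing.

Write $1/\phi(z)=\sum_{k\ge0}\psi_kz^k$, set $\psi_k=0$ for $k<0$, and define
$$S_n=\sum_{k=0}^{n-1}(\psi_k,\psi_{k-1},\dots,\psi_{k-q+1})'\,\varepsilon_k\in\mathbb R^q . \tag{2}$$
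Let $v_t=\phi(L)^{-1}\varepsilon_t$. Up to centring, $S_n$ has the law of the $n$-step forecast error of the state $V_t=(v_t,\dots,v_{t-q+1})'$. Our criterion is the following.

**Condition (C).** $S_n$ satisfies Cramér's condition for some $n\ge1$.

For an AR(1) process with innovation law $\mu$, this says that $\limsup_{|\xi|\to\infty}\prod_{k<n}|\widehat\mu(\phi_1^k\xi)|<1$ for some $n$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

1. *If (C) holds, then $\{u_t\}$ is $\alpha$-mixing.*
2. *If (C) fails, then $\alpha_u(n)=1/4$ for every $n\ge1$.*
3. *The coefficients $\alpha_u(n)$ decay geometrically if and only if (C) holds and $E|\varepsilon_t|^\delta<\infty$ for some $\delta>0$.*

**Remark 2.** CCK assume four moments. For i.i.d. innovations, their geometric mixing assumption on the errors is therefore equivalent to (C). It is known that an ergodic aperiodic stationary Markov chain is either $\alpha$-mixing or has all coefficients equal to $1/4$ (Bradley, 2005, Section 3). Theorem 1 decides which case occurs, and it also covers ARMA processes, which need not be Markov of any order.

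**Corollary 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\varepsilon_t$ satisfies Cramér's condition, then $\{u_t\}$ is $\alpha$-mixing, whatever the coefficients.*
2. *If $\varepsilon_t$ fails Cramér's condition, then (C) fails whenever $\phi_1,\dots,\phi_q$ are rational. It fails on a dense $G_\delta$ set of admissible autoregressive coefficients.*
3. *If $\varepsilon_t$ is purely atomic, then $\{u_t\}$ is not $\alpha$-mixing for any coefficients.*

Condition (C) does not involve $\theta$, although one might expect a moving average to blur the state and so create mixing. The next lemma explains why it cannot.

**Lemma 1.** *Let the $\varepsilon_t$ be i.i.d. and fail Cramér's condition, and let $w_t=\theta(L)\varepsilon_t$. Then, up to null sets,*
$$\sigma(w_t:t\le0)=\sigma(\varepsilon_t:t\le0),\qquad \sigma(w_t:t\ge m)=\sigma(\varepsilon_t:t\ge0).$$

## 3 Vector autoregressions

A vector autoregression of any finite order can be put in the form
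$$Y_t=AY_{t-1}+\eta_t,\qquad Y_t\in\mathbb R^d . \tag{3}$$

**Assumption 3.** The spectral radius of $A$ is less than one. The $\eta_t$ are i.i.d. with law $\mu$, and $E\log^+\|\eta_t\|<\infty$.

**Assumption 4.** $A$ is invertible, and no proper $A$-invariant subspace contains $\eta_1-\eta_2$ almost surely.

**Remark 3.** Assumption 4 entails no loss of generality. Let $\mathcal R$ be the smallest invariant subspace containing $\eta_1-\eta_2$ almost surely, and let $\eta^0$ be a point in the support of $\mu$. Put
$$Z_t=A^d\{Y_t-(I-A)^{-1}\eta^0\}.$$
This process lives in $\mathcal Z=A^d\mathcal R$, on which $A$ is invertible. It solves (3) with innovations $A^d(\eta_t-\eta^0)$ and satisfies Assumption 4 on $\mathcal Z$. The variables $Y_t$, $t\ge n+d$, are functions of $Z_n$ and later innovations, and $Z_n$ is a function of $Z_0$ and later innovations. Hence $\alpha_Y(n+d)\le\alpha_Z(n)\le\alpha_Y(n)$. If $\mathcal Z=\{0\}$, then $\{Y_t\}$ is finitely dependent.

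Let $S_n=\sum_{k=0}^{n-1}A^k\eta_k$ have law $\mu_n$, and let $\pi=\mu_\infty$ be the stationary law. For the state $V_t$ of Section 2, $A$ is the companion matrix and $\eta_t=(\varepsilon_t,0,\dots,0)'$. Assumptions 3 and 4 then hold and $S_n$ agrees with (2). We use Condition (C) with the same wording in the vector case. Define
$$\tau(x)=E(\log\|\eta_t\|-x)_+ ,$$
which decreases to zero as $x\to\infty$.

**Theorem 2.** *Let Assumptions 3 and 4 hold. If (C) fails, then $\alpha_Y(n)=1/4$ for every $n\geq1$. If (C) holds, then $\{Y_t\}$ is $\alpha$-mixing and, for all large $n$,*
$$c\,\tau(Cn)\le\alpha_Y(n)\le C\{e^{-cn}+\tau(cn)\}. \tag{4}$$
*In that case the rate is geometric if and only if $E\|\eta_t\|^\delta<\infty$ for some $\delta>0$.*

**Corollary 2.** *Consider a causal vector ARMA process whose i.i.d. innovation vectors satisfy Cramér's condition and have a finite logarithmic moment. It is $\alpha$-mixing. The rate is geometric if the innovations have a moment of some positive order.*

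### 3.1 The stationary law

The proof of Theorem 2 needs a density for $\pi$. This has to be established, since every $\mu_n$ with $n<\infty$ may be singular. We begin with two lemmas under the following assumption. Under (C), it can be arranged by sampling the process at a long enough interval.

**Assumption 5.** Assumption 3 holds, $A$ is invertible with $\|A\|\le1/2$, and no $\xi'\eta_t$ with $\xi\ne0$ is purely atomic.

**Lemma 2.** *Let Assumption 5 hold, and let $\lambda_n$ be the law of $W_n=\sum_{k=1}^nA^{-k}\eta_k$. Then $\|w*\lambda_n\|_1\to0$ for every integrable $w$ with $\int w=0$.*

**Lemma 3.** *Let Assumption 5 hold and fix $\gamma>0$. There are $c,C>0$ with the following property. For every integer $k\ge1$ and every $n$ with $k\le n\le\infty$, some measure $\rho_k\le\mu_n$ satisfies*
$$\rho_k(\mathbb R^d)\ge1-Ce^{-ck},\qquad \sup_x\rho_k(x+A^kB)\le Ce^{\gamma k}|\det A|^k .$$

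**Remark 4.** Lemma 2 is a theorem of the type of Choquet and Deny (1960). We prove it through bounded harmonic functions, using the duality in Derriennic (1976). We resample an innovation at the scale that the dynamics magnify to unit size, an idea related to the tail criterion of Mineka (1973) and the exponential drift of Benoist and Quint (2011). The step from Lemma 2 to Lemma 3 uses the link between harmonic functions and entropy increments, as in Kaimanovich and Vershik (1983). Accumulating randomness over many scales is also central to Kittle and Kogler (2024).

**Theorem 3.** *Let Assumptions 3 and 4 hold.*

1. *If no $\xi'S_d$ with $\xi\ne0$ is purely atomic, then $\pi$ vanishes on every set of Hausdorff dimension less than $d$.*
2. *If (C) holds, then $\pi$ has a density $f$, and $\int(f-M)_+\le CM^{-c}$ for all $M\ge1$.*

In particular, every $\alpha$-mixing autoregression satisfying Assumptions 3 and 4 has a stationary density. We can also compare the two mixing notions exactly. The sufficiency part of the next statement is essentially that of Athreya and Pantula (1986).

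**Corollary 3.** *Under Assumptions 3 and 4, $\{Y_t\}$ is $\beta$-mixing if and only if some $\mu_n$, $n<\infty$, has a non-zero absolutely continuous component. If all these laws are singular and (C) holds, then $\alpha_Y(n)\to0$ while $\beta_Y(n)=1$ for every $n$.*

## 4 Examples

In both examples $u_t=\phi u_{t-1}+\varepsilon_t$, and $s_1,s_2,\dots$ are independent fair signs.

**Example 1: $\alpha$-mixing without $\beta$-mixing.** Let $\phi=1/3$, and let $\varepsilon_t$ have the Cantor law of $\sum_{k\ge1}s_k3^{-k}$. Then $\widehat\mu(\xi)=\prod_{k\ge1}\cos(3^{-k}\xi)$. If $|\xi|\ge1$, one of the arguments has modulus in $[1/3,1)$, so $|\widehat\mu(\xi)|\le\cos(1/3)$. By Theorem 1, the process is geometrically $\alpha$-mixing.

Let $\xi_0=\arccos(-1)$. For all $j\ge n$ we have $|\widehat\mu_n(3^j\xi_0)|=|\widehat\mu(\xi_0)|^n>0$, so $\mu_n$ is not absolutely continuous. A convergent sum of independent discrete variables has a law of pure type (Jessen and Wintner, 1935), so $\mu_n$ is singular. By Corollary 3, $\beta_u(n)=1$ for every $n$. These bounded errors meet the error assumptions of CCK, but no theory based on $\beta$-mixing covers them.

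**Example 2: dependence on the coefficient.** Let $K$ be the set of positive integers outside $\bigcup_{j\ge1}(j^3,j^3+j]$, and put $X=\sum_{k\in K}s_k2^{-k}$. Let $\varepsilon_t$ have the law of $X+N$, where $N$ is an independent integer with $P(N=l)\propto e^{-l^2}$. This law is atomless, centred and sub-Gaussian, and has unbounded support. The number $2^{j^3}\varepsilon_t$ is within $2^{-j}$ of an integer, so Cramér's condition fails. Hence $\alpha_u(n)\equiv1/4$ for every rational $\phi$ with $0<|\phi|<1$.

On the other hand, $K$ has density one, so $P(X\in J)\le C|J|^{3/4}$ for every interval $J$. For an independent copy $\widetilde X$, the law of $(X,\widetilde X)$ therefore has finite $1$-energy. Almost every linear projection of a compactly supported planar measure with finite $1$-energy is absolutely continuous (Mattila, 1995, Chapter 9). Thus $X+\phi\widetilde X$, and with it $S_2$, has a density for almost every $\phi$. The process is $\beta$-mixing for almost every $\phi\in(-1,1)$, yet it is not $\alpha$-mixing for any non-zero rational $\phi$. So no criterion involving only the innovation law can be necessary and sufficient at every coefficient.

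## 5 Discussion

For scalar ARMA processes and vector autoregressions with i.i.d. innovations, a strong mixing assumption can now be replaced by an equivalent statement about characteristic functions. The results also show how fragile the assumption is. Rounding the innovations to any grid, however fine, moves a mixing process of the form (1) to $\alpha_u(n)\equiv1/4$.

Several cases are not covered. We do not treat the dependent martingale difference innovations that CCK allow, or filters of infinite order other than ARMA filters. For vector models with a moving average part, we prove only the sufficient condition of Corollary 2. Finally, Lemma 2 uses compactness, so the constants in (4) are not explicit and are not shown to be uniform in $d$. Uniform constants would be needed to verify mixing assumptions on regressors whose dimension grows with the sample.

---

# Supplement

Section 6 proves Theorems 3 and 2 from Lemma 3. Section 7 deduces Theorem 1 and the corollaries. Section 8 proves the three lemmas and uses none of the theorems. We use the volume bound that $RB$ can be covered by $(1+2R)^d$ translates of $B$, together with its images under linear maps.

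## 6 Proofs of Theorems 2 and 3

The sampled chain $\{Y_{jt}\}$ solves (3) with matrix $A^j$ and innovation law $\mu_j$. It has stationary law $\pi$ and mixing coefficients $\alpha_Y(jn)$. Its tail function is at most $j\tau(x-C)$. If $S_j$ satisfies Cramér's condition, so does every longer sum. In proving Theorem 3(2) and the upper bound in (4), we may therefore assume that
$$\|A\|\le1/2,\qquad |\widehat\mu(\xi)|\le r\quad\text{for }\|\xi\|\ge1, \tag{6.1}$$
where $0<r<1$. Assumption 5 then holds for the matrix $A^2$ and the law $\mu$.

For $n\le\infty$, let $\mu^e_n$ and $\mu^o_n$ be the laws of $\sum_{k<n}A^{2k}\eta_{2k}$ and $\sum_{k<n}A^{2k+1}\eta_{2k+1}$. Then $\mu_{2n}=\mu_n^e*\mu_n^o$. Given $\gamma>0$, Lemma 3 provides measures $\rho_k\le\mu_n^e$, for $k\le n$, with
$$\rho_k(\mathbb R^d)\ge1-Ce^{-ck},\qquad \sup_x\rho_k(x+A^{2k}B)\le Ce^{\gamma k}|\det A|^{2k}. \tag{6.2}$$
Since $\|(A')^j\xi\|$ decreases in $j$, (6.1) gives
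$$|\widehat{\mu^o_n}(\xi)|\le r^k\qquad\text{if }k\le n\text{ and }\|(A')^{2k}\xi\|\ge1. \tag{6.3}$$
Finally, for all $n\le\infty$,
$$P(\|S_n\|>e^x)\le\sum_{k\ge0}P\big(\|\eta_0\|>\tfrac14e^x(3/2)^k\big)\le C\tau(x-C). \tag{6.4}$$

**Proof of Theorem 3.** We start with part 2. Choose $\gamma$ with $e^\gamma r^2<1$, and take $\rho_k\le\mu^e_\infty$ as in (6.2). Fix $j\ge1$. Let $\rho$ be the measure whose density with respect to $\mu^e_\infty$ is $\inf_{k\ge j}d\rho_k/d\mu^e_\infty$. It has mass at least $1-Ce^{-cj}$, and it satisfies the second bound in (6.2) for every $k\ge j$.

Let $\chi_k$ be the uniform density on $A^{2k}B$, and let $\Omega_k=\{\xi:\|(A')^{2k}\xi\|<1\}$. The sets $\Omega_k$ increase to $\mathbb R^d$, and $\widehat\chi_k\ge\cos1$ on $\Omega_k$. For $k\ge j$, Plancherel's theorem gives
$$\int_{\Omega_k}|\widehat\rho|^2\le C\|\rho*\chi_k\|_2^2\le C\|\rho*\chi_k\|_\infty\le Ce^{\gamma k}.$$
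Applying (6.3) on each $\Omega_{k+1}\setminus\Omega_k$, we get
$$\int|\widehat\rho|^2\,|\widehat{\mu^o_\infty}|^2\le Ce^{\gamma j}+C\sum_{k\ge j}r^{2k}e^{\gamma(k+1)}\le Ce^{\gamma j}.$$
Thus the measure $\rho*\mu^o_\infty\le\pi$ has a density $f_j$ with $\|f_j\|_2^2\le Ce^{\gamma j}$ and $\int f_j\ge1-Ce^{-cj}$. Letting $j\to\infty$ shows that $\pi$ has a density $f$. Moreover,
$$\int(f-M)_+\le\int(f-f_j)+M^{-1}\int f_j^2\le Ce^{-cj}+Ce^{\gamma j}/M .$$
Taking $j=1+\lfloor(\log M)/(2\gamma)\rfloor$ proves part 2.

For part 1, sample the chain so that Assumption 5 holds. This is possible because a convolution is purely atomic only if both factors are. Apply Lemma 3 to $\pi$ and take an infimum over $k\ge j$ as above. We obtain $\rho\le\pi$, of mass at least $1-Ce^{-cj}$, with $\rho(x+A^kB)\le Ce^{\gamma k}|\det A|^k$ for all $x$ and all $k\ge j$.

Since $A^kB\subset2^{-k}B$, a volume comparison shows that $2^{-k}B$ is covered by at most $3^d2^{-kd}|\det A|^{-k}$ translates of $A^kB$. Hence $\rho(x+2^{-k}B)\le Ce^{\gamma k}2^{-kd}$. So $\rho$ vanishes on sets of dimension less than $d-\gamma/\log2$. Let $j\to\infty$ and then $\gamma\to0$. ∎

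**Proof of Theorem 2.**

*Upper bound.* Assume (6.1), and let $b=\|A^{-1}\|\ge2$. Define $a\in(0,1)$, $\kappa>0$, $\gamma>0$ and $M$ by
$$b^{2(d+2)a}=8,\qquad e^{-\kappa}=\max\{1/2,\,r^{2a}\},\qquad \gamma=\frac{\kappa}{4(d+1)},\qquad M=e^{\gamma n}.$$
For an integrable $w$, put $w_n(y)=|\det A|^{-2n}w(A^{-2n}y)$. We claim that
$$\|w_n*\mu_{2n}\|_1\le Ce^{-cn}+P(\|S_{2n}\|>M) \tag{6.5}$$
whenever
$$|w|\le M\mathbf 1_{MB},\qquad\|w\|_1\le1,\qquad\int w=0. \tag{6.6}$$

Take $\rho_n\le\mu_n^e$ from (6.2) and let $g=w_n*\rho_n$. Then $\|w_n*\mu_{2n}-g*\mu_n^o\|_1\le Ce^{-cn}$. Covering $MB$ by $CM^d$ unit balls gives
$$\|g\|_\infty\le M|\det A|^{-2n}\sup_x\rho_n(x+MA^{2n}B)\le CM^{d+2}.$$
Since $\|g\|_1\le1$, we have $\|g\|_2^2\le CM^{d+2}$. By (6.6) we also have
$$|\widehat g(\xi)|\le|\widehat w((A')^{2n}\xi)|\le M4^{-n}\|\xi\|.$$
Let $k=\lfloor an\rfloor$. We use the last bound for $\|\xi\|<b^{2k}$, and (6.3) for $\|\xi\|\ge b^{2k}$. This gives
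$$\|g*\mu_n^o\|_2^2\le CM^216^{-n}b^{2k(d+2)}+Cr^{2k}M^{d+2}\le CM^{d+2}e^{-\kappa n}.$$
By Cauchy–Schwarz, the integral of $|g*\mu_n^o|$ over $2MB$ is at most $CM^{d+1}e^{-\kappa n/2}=Ce^{-\kappa n/4}$. The integral over the complement is at most $P(\|S_{2n}\|>M)$, because $|g*\mu_n^o|\le|w_n|*\mu_{2n}$ and $w_n$ is supported in $MB$. This proves (6.5).

Now let $F,G\subset\mathbb R^d$ be Borel sets, and let $f$ be the density from Theorem 3. With $w^0=f\,(\mathbf 1_F-\pi(F))$,
$$|P(Y_0\in F,\,Y_{2n}\in G)-\pi(F)\pi(G)|\le\|w^0_n*\mu_{2n}\|_1 .$$
Let $f^*=\min(f,M)\mathbf 1_{MB}$. For large $n$, define
$$w=f^*\Big(\mathbf 1_F-\frac{\int_Ff^*}{\int f^*}\Big).$$
This function satisfies (6.6). The difference $w^0-w$ has integral zero, and it equals $(f-f^*)(\mathbf 1_F-\pi(F))$ plus a constant multiple of $f^*$. Hence, by Theorem 3,
$$\|w^0-w\|_1\le2\|f-f^*\|_1\le CM^{-c}+2P(\|Y_0\|>M).$$
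Together with (6.4) and (6.5), this gives $\alpha_Y(2n)\le Ce^{-cn}+C\tau(\gamma n-C)$. The upper bound in (4) follows because $\alpha_Y$ and $\tau$ are non-increasing.

*Lower bound.* Return to the original chain, with $b=\|A^{-1}\|>1$. Choose $K$ such that $P(\|S_n\|>K)\le1/4$ for all $n\le\infty$. The event $\{\|Y_n\|>K\}$ has probability at most $1/4$. Its conditional probability given $Y_0$ is at least $3/4$ when $\|Y_0\|>2Kb^n$. Therefore
$$\alpha_Y(n)\ge\tfrac12P(\|Y_0\|>2Kb^n).$$
Let $\{\widetilde\eta_k\}$ be an independent copy of the innovations. Symmetrisation and Lévy's maximal inequality give, for large $y$,
$$
\begin{aligned}
P(\|Y_0\|>y)&\ge\tfrac14P\Big(\sup_{k\ge0}\|A^k(\eta_k-\widetilde\eta_k)\|>2y\Big)\\
&\ge c\min\Big\{1,\sum_{k\ge0}P(\|\eta_0\|>3yb^k)\Big\}\ge c\,\tau(\log 3y).
\end{aligned}
$$
This proves the lower bound in (4). The function $\tau$ decays exponentially exactly when $\|\eta_t\|$ has a moment of some positive order. This gives the statement about geometric rates.

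*Failure of (C).* We first show that $\zeta'Y_0$ is atomless for every $\zeta\ne0$. By Assumption 4 and the Cayley–Hamilton theorem, the support of $S_d$ contains $d+1$ affinely independent points. No hyperplane meets sufficiently small balls around all of them. So there is $p<1$ with $P(S_d\in H)\le p$ for every affine hyperplane $H$.

Group the series for $\zeta'Y_0$ into blocks of length $d$. Since $A$ is invertible, this gives a convergent sum of independent variables whose atoms all have mass at most $p$. Such a sum is atomless when the product of the largest atom masses is zero (Lévy, 1931).

Now fix $n$, and write $\mathbb T$ for the unit circle in $\mathbb C$. As (C) fails, there are $\xi_j$ with $\|\xi_j\|\to\infty$ and $|\widehat\mu_n(\xi_j)|\to1$. Since $Y_n-A^nY_0$ has law $\mu_n$, there are constants $z_j\in\mathbb T$ such that
$$\Theta_j=e^{i\xi_j'Y_n}\quad\text{and}\quad\widetilde\Theta_j=z_je^{i\xi_j'A^nY_0}$$
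satisfy $\Theta_j-\widetilde\Theta_j\to0$ in probability.

Let $k_j$ be the least $k$ with $\|(A')^k\xi_j\|\le1$, and put $\zeta_j=(A')^{k_j}\xi_j$. For large $j$ we have $1/b\le\|\zeta_j\|\le1$. The law of $\Theta_j$ is the convolution on $\mathbb T$ of the laws of $e^{i\xi_j'S_{k_j}}$ and $e^{i\zeta_j'Y_0}$. Along a subsequence, both laws converge and $\zeta_j\to\zeta\ne0$. The limit law of $\Theta_j$ has an atomless factor, so it is atomless.

Choose an arc $J$ to which this limit gives mass $1/2$. Along the subsequence, the events $\{\widetilde\Theta_j\in J\}$ and $\{\Theta_j\in J\}$, and their intersection, all have probability tending to $1/2$. The first depends on $Y_0$ and the second on $Y_n$. Hence $\alpha_Y(n)=1/4$. ∎

## 7 Proofs of Theorem 1 and Corollaries 1–3

**Proof of Theorem 1.** Theorem 2 applies to $\{V_t\}$. Since $u_t=\theta(L)v_t$, we have $\alpha_u(n+m)\le\alpha_V(n)$. This gives part 1 and sufficiency in part 3.

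Suppose (C) fails. Then $\varepsilon_t$ fails Cramér's condition, because $S_q$ is an invertible linear image of $(\varepsilon_0,\dots,\varepsilon_{q-1})'$. Apply Lemma 1 to $w_t=\phi(L)u_t=\theta(L)\varepsilon_t$. Its first identity shows that $V_0$ is a function of $\{u_t:t\le0\}$.

By coprimality, there are polynomials $p_1,p_2$ with $p_1\phi+p_2\theta=1$. Thus
$$v_t=p_1(L)\varepsilon_t+p_2(L)u_t .$$
The second identity in Lemma 1 now shows that $V_{n+K}$ is a function of $\{u_t:t\ge n\}$, for a fixed integer $K$. Hence $\alpha_u(n)\ge\alpha_V(n+K)=1/4$. This proves part 2.

It remains to show that geometric mixing forces a moment of positive order. Put $U_t=(u_t,\dots,u_{t-q+1})'$ and $T(x)=P(\|V_0\|>e^x)$. For $t\ge m$,
$$U_t=\sum_{j=0}^m\theta_jV_{t-j}=\theta(A^{-1})A^tV_0+R_t ,$$
where the family $\{R_t\}$ is tight and independent of $V_0$. The eigenvalues of $A^{-1}$ are the zeros of $\phi$, so $\theta(A^{-1})$ is invertible.

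Take $t=\lfloor x/(4\log\|A^{-1}\|)\rfloor$, and define
$$F=\{\|U_m\|>e^{x-C_1}\},\qquad G=\{\|U_t\|>e^{x/2}\}.$$
With probability at least $1/2$, both $R_m$ and $R_t$ lie in a fixed ball. So for a suitable constant $C_1$ and all large $x$, we have $P(F\cap G)\ge T(x)/2$. Also $P(F)\le(m+1)T(x-C_2)$ for some $C_2>0$, and $P(G)\to0$ as $x\to\infty$. Geometric mixing therefore gives
$$T(x)\le Ce^{-cx}+\tfrac12T(x-C_2)$$
for large $x$. Iterating shows that $T$ decays exponentially. So $v_t$, and with it $\varepsilon_t=\phi(L)v_t$, has a moment of some positive order. ∎

**Proof of Corollary 1.** In part 1, (C) holds with $n=q$, as noted above. In part 3, every $S_n$ is purely atomic, so (C) fails.

For part 2, choose $\xi_j\to\infty$ with $|Ee^{i\xi_j\varepsilon_0}|\to1$. Then $e^{i\xi_j\varepsilon_0}$ is asymptotically constant, so $|Ee^{il\xi_j\varepsilon_0}|\to1$ for each fixed integer $l$. If the autoregressive coefficients are rational, so are the $\psi_k$. Given $n$, let $N$ be a common denominator of $\psi_0,\dots,\psi_{n-1}$. The characteristic function of $S_n$ at $(N\xi_j,0,\dots,0)'$ has modulus tending to one. So (C) fails.

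For fixed $n$ and $l$, consider the coefficients for which $|\widehat\mu_n(\xi)|>1-1/l$ at some $\|\xi\|>l$. They form an open set. The intersection of these sets over $n$ and $l$ is exactly the set where (C) fails. It contains the rational points, so it is a dense $G_\delta$. ∎

**Proof of Corollary 2.** The process is a linear function of a state that solves (3), with $\eta_t$ linear in the innovation vector $\varepsilon_t$. Apply the reduction of Remark 3. If $\mathcal Z=\{0\}$ there is nothing to prove. Otherwise the reduced innovation is $D\varepsilon_t$ plus a constant, and the ranges of $D,AD,\dots,A^{d-1}D$ span $\mathcal Z$. Hence $\max_{k<d}\|D'(A')^k\xi\|\ge c\|\xi\|$ on $\mathcal Z$. So $S_d$ satisfies Cramér's condition, and Theorem 2 applies. ∎

**Proof of Corollary 3.** Suppose $\mu_j$ has an absolutely continuous component of mass $p>0$. The singular part of $\mu_{jk}$ then has mass at most $(1-p)^k$. Translation is continuous in $L^1$, and $A^n(y-\widetilde y)\to0$. So the total variation distance between the laws of $A^ny+S_n$ and $A^n\widetilde y+S_n$ has limit superior at most $(1-p)^k$, for every $k$. Integrating over $y$ and $\widetilde y$ with respect to $\pi$ gives $\beta_Y(n)\to0$.

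Suppose instead that every $\mu_n$, $n<\infty$, is singular. If (C) fails, the process is not even $\alpha$-mixing. If (C) holds, $\pi$ has a density by Theorem 3. Every $n$-step transition law is then singular with respect to $\pi$, so $\beta_Y(n)=1$. ∎

## 8 Proofs of auxiliary results

**Proof of Lemma 1.** The case $m=0$ is trivial. Reversing time and the order of the coefficients turns the first identity into the second, so we prove the second.

Let $(\varepsilon_t)_{t\ge0}$ and $(\widetilde\varepsilon_t)_{t\ge0}$ be conditionally independent copies given $(w_t)_{t\ge m}$. Each is an i.i.d. sequence with the innovation law $\mu$. It suffices to show that $\Delta_t=\varepsilon_t-\widetilde\varepsilon_t$ vanishes almost surely.

We have $\theta(L)\Delta_t=0$ for $t\ge m$. By the Jordan form, every non-zero solution of this recursion satisfies
$$K^{-1}g(t)\le\max_{0\le l<m}|\Delta_{t+l}|\le Kg(t)\quad\text{for all }t\ge0,\qquad g(t)=(1+t)^k\varrho^t, \tag{8.1}$$
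for some $K$ and one of finitely many pairs $(k,\varrho)$ with $\varrho>0$. If $P(\Delta\ne0)>0$, then (8.1) holds with fixed $K,k,\varrho$ on an event $\Omega$ of positive probability. There are three cases.

*Case 1: $g(t)\to\infty$.* This contradicts the tightness of $\{\Delta_t\}$.

*Case 2: $g(t)\to0$.* Choose $\xi_j\to\infty$ with $|\widehat\mu(\xi_j)|\to1$. Then
$$\sup_tE|e^{i\xi_j\Delta_t}-1|\le2(1-|\widehat\mu(\xi_j)|^2)^{1/2}\to0 .$$
Let $t_j$ be the first $t$ with $K\xi_jg(t)\le1$. Since $g(t+1)\ge\varrho g(t)$, on $\Omega$ we have, for large $j$,
$$\varrho K^{-2}\le\max_{l<m}|\xi_j\Delta_{t_j+l}|\le1 .$$
This contradicts the preceding display.

*Case 3: $g\equiv1$.* On $\Omega$, $\Delta_t$ is a trigonometric polynomial in $t$ plus a term tending to zero. Its frequencies lie in a fixed finite set, which generates a countable group $\Gamma$. Fix $\xi\in(0,1/K]$ with $\widehat\mu(\xi)\ne0$. By the strong law of large numbers, almost surely,
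$$\frac1n\sum_{t<n}\{e^{i\xi\widetilde\varepsilon_t}-\widehat\mu(\xi)\}e^{i\omega t}\to0\qquad\text{for all }\omega\in\Gamma .$$
Up to a term tending to zero, $e^{i\xi\Delta_t}$ is a uniform limit of trigonometric polynomials with frequencies in $\Gamma$. So on $\Omega$ the same limit holds with $e^{i\xi\Delta_t}$ in place of $e^{i\omega t}$.

But $e^{i\xi\widetilde\varepsilon_t}e^{i\xi\Delta_t}=e^{i\xi\varepsilon_t}$, whose average tends to $\widehat\mu(\xi)$. It follows that $n^{-1}\sum_{t<n}\cos(\xi\Delta_t)\to1$ on $\Omega$. This is impossible, since by (8.1) every window of length $m$ contains a $t$ with $\xi/K\le|\xi\Delta_t|\le1$. ∎

**Proof of Lemma 2.** Let $\mathcal H$ be the set of sequences $(h_k)_{k\ge0}$ of real functions on $\mathbb R^d$ that are bounded and Lipschitz, uniformly in $k$, and satisfy
$$h_{k-1}(x)=E\,h_k(x+A^{-k}\eta_k),\qquad k\ge1. \tag{8.2}$$
Steps 1–3 show that all such functions are constant. Step 4 deduces the lemma.

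*Step 1: the common periods form an invariant subspace.* Let $\Lambda$ be the set of $v$ with $h_k(\cdot+v)=h_k$ for all $k$ and all $h\in\mathcal H$. It is a closed subgroup of $\mathbb R^d$.

Given $h\in\mathcal H$, put $\widetilde h_k(x)=h_{k-1}(Ax)$ for $k\ge1$, and define $\widetilde h_0$ by (8.2). Then $\widetilde h\in\mathcal H$, which shows that $A\Lambda\subset\Lambda$. The component $\Lambda_0$ of the origin is a subspace, it is open in $\Lambda$, and $A\Lambda_0=\Lambda_0$. For $v\in\Lambda$ we have $A^kv\to0$. So $A^kv\in\Lambda_0$ for large $k$, and hence $v\in\Lambda_0$. Thus $\Lambda$ is an $A$-invariant subspace.

Suppose $\Lambda\ne\mathbb R^d$. Every $h\in\mathcal H$ descends to the Euclidean quotient $\mathbb R^d/\Lambda$. There, the induced map is invertible with norm at most $1/2$, and the induced innovation law is not purely atomic. In Steps 2 and 3 we work on the quotient with the same notation. We find a non-zero common period, which is a contradiction.

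*Step 2: resampling.* Let $B_k=A^kB$. These sets decrease to $\{0\}$. Put $p_k(x)=\mu(x+B_k)$, which is positive on the support of $\mu$. Take independent pairs $(\eta_k,\widetilde\eta_k)$, where $\eta_k$ has law $\mu$ and, given $\eta_k$, the variable $\widetilde\eta_k$ has law $\mu$ conditioned on $\eta_k+B_k$. The law of $\widetilde\eta_k$ has $\mu$-density
$$y\mapsto\int_{y+B_k}\frac{\mu(dx)}{p_k(x)}\le5^d. \tag{8.3}$$
To see the bound, cover $y+B_k$ by $5^d$ translates $D$ of $\frac12B_k$. For $x\in D$ we have $p_k(x)\ge\mu(D)$, so each translate contributes at most one.

The vectors $\zeta_k=A^{-k}(\widetilde\eta_k-\eta_k)$ are independent and lie in $B$. They satisfy
$$\sum_kP(\zeta_k\notin AB)=\int\sum_k\Big(1-\frac{p_{k+1}(x)}{p_k(x)}\Big)\mu(dx)=\infty .$$
Indeed, if $x$ is in the support and is not an atom, then $p_k(x)\to0$ and the inner series diverges. Such $x$ form a set of positive measure.

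The closure of $B\setminus AB$ is compact and excludes the origin. It therefore contains a point $v\ne0$ such that $\sum_kP(\zeta_k\in O)=\infty$ for every neighbourhood $O$ of $v$. By the second Borel–Cantelli lemma, $v$ is almost surely a limit point of $(\zeta_k)$.

*Step 3: $v$ is a period.* Fix $h\in\mathcal H$, $j\ge0$ and $x$. For $k\ge j$, put $X_k=x+W_k-W_j$. Then $M_k=h_k(X_k)$ is a bounded martingale, so $\sum_kE(M_k-M_{k-1})^2<\infty$.

We have $X_k+\zeta_k=X_{k-1}+A^{-k}\widetilde\eta_k$, and $\widetilde\eta_k$ is independent of $X_{k-1}$. By (8.3),
$$E\{h_k(X_k+\zeta_k)-M_{k-1}\}^2\le5^d\,E(M_k-M_{k-1})^2 .$$
Hence $h_k(X_k+\zeta_k)-h_k(X_k)\to0$ almost surely.

By Step 2 and the uniform Lipschitz property, the bounded martingale $h_k(X_k+v)-h_k(X_k)$ almost surely has zero as a limit point. It converges, so its limit is zero, and so is its initial value. That is, $h_j(x+v)=h_j(x)$. As $v$ does not depend on $h$, $j$ or $x$, we have the contradiction. Thus $\Lambda=\mathbb R^d$.

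*Step 4: duality.* The sequence $\|w*\lambda_n\|_1$ is non-increasing. Suppose its limit is positive. For a sufficiently concentrated centred Gaussian vector $N$ with density $\varphi$, we then have $\|w*\varphi*\lambda_n\|_1\ge c$ for all $n$. Let $s_n$ be the sign of $w*\varphi*\lambda_n$. With $N$ independent of the innovations, put
$$h_k^n(x)=E\,s_n(x+N+W_n-W_k),\qquad k\le n .$$
These functions are uniformly bounded and uniformly Lipschitz. They satisfy (8.2) for $k\le n$, and $\int h_0^nw\ge c$. The Arzelà–Ascoli theorem and a diagonal argument give $h\in\mathcal H$ with $\int h_0w\ge c$. This is impossible, because $h_0$ is constant and $\int w=0$. ∎

**Proof of Lemma 3.**

*Step 1: spreading in probability.* We show that
$$\frac1n\log^+\frac{\mu_n(S_n+2A^nB)}{|\det A|^n}\to0\quad\text{in probability}. \tag{8.4}$$
Let $X$ have density $f_0(x)\propto e^{-\|x\|}$ and be independent of the innovations. Let $f_n$ be the density of $X_n=A^nX+S_n$. Let $\widetilde X$ have density $f_1$ and be independent of everything else. Then $A^n(X+W_n)$ has density $f_n$, and $A^n(\widetilde X+W_n)$ has density $f_{n+1}$.

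Write $H$ for differential entropy and $I$ for mutual information. All entropies below are finite, since the densities are bounded and have finite logarithmic moments. Adding an independent vector does not decrease entropy, so
$$
\begin{aligned}
H(X_n)-H(X_{n+1})&=H(X+W_n)-H(\widetilde X+W_n)\\
&\le H(X+\widetilde X+W_n)-H(\widetilde X+W_n)\\
&=I(X;\,X+\widetilde X+W_n).
\end{aligned}
$$

Let $g_n=f_1*\lambda_n$ and $b=\|A^{-1}\|$. The density $g_n$ is a mixture of translates of the density of $AX$, so $\log g_n$ is $b$-Lipschitz. The mutual information above is at most the expected Kullback–Leibler divergence $E\,\mathrm{KL}(g_n(\cdot-X)\,\|\,g_n)$. For positive densities,
$$\mathrm{KL}(g\,\|\,\widetilde g)\le\int(g-\widetilde g)\log(g/\widetilde g)\le\|g-\widetilde g\|_1\,\|\log(g/\widetilde g)\|_\infty .$$
Therefore
$$H(X_n)-H(X_{n+1})\le b\,E\big[\|X\|\,\|g_n(\cdot-X)-g_n\|_1\big].$$
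The right side tends to zero by Lemma 2 and dominated convergence. Summing over $n$ gives $E\log f_n(X_n)\le o(n)$.

Next we bound the negative part of $\log f_n(X_n)$. Let $\omega(y)\propto(1+\|y\|)^{-d-1}$ be a probability density. Then $E\log^+(\omega/f_n)(X_n)\le E(\omega/f_n)(X_n)=1$. Hence
$$E\log^+\frac1{f_n(X_n)}\le C+(d+1)E\log(1+\|X_n\|)=o(n).$$
The last step uses $\|S_n\|\le2\max_{k<n}\|\eta_k\|$, and the fact that the expected maximum of $n$ identically distributed integrable variables is $o(n)$. Combining the two bounds gives $E\log^+f_n(X_n)=o(n)$.

Finally, $f_n(y)=|\det A|^{-n}\int f_0(A^{-n}(y-s))\,\mu_n(ds)$. Restricting the integral gives
$$f_n(X_n)\ge c\,e^{-\|X\|}\,|\det A|^{-n}\mu_n(S_n+2A^nB).$$
This proves (8.4).

*Step 2: one block.* Choose $\nu\in(0,1/2)$ with $2\nu(1-\log|\det A|)\le\gamma$. Choose $R\ge1$ with $\sup_NP(\|S_N\|>R)\le\nu/2$. For a block length $N$, put $D=A^N$ and
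$$G=\{s\in RB:\ \mu_N(s+2DB)\le e^{\nu N}|\det D|\}.$$
By (8.4), we can fix $N$ so large that $\mu_N(G)\ge1-\nu$ and $2(1+4R)^d\le e^{\nu N}$.

A translate of $DB$ that contains a point $s\in G$ lies in $s+2DB$. So $\mu_N(\cdot\mid G)$ gives mass at most $2e^{\nu N}|\det D|$ to each translate of $DB$. By covering,
$$\sup_x\mu_N(x+2RDB\mid G)\le e^{2\nu N}|\det D|. \tag{8.5}$$

*Step 3: many blocks.* Write $S_{Nj}=\sum_{i<j}D^i\sigma_i$, where the $\sigma_i$ are i.i.d. with law $\mu_N$. Let $J=\{i<j:\sigma_i\in G\}$. Condition on $J$ and on the values $\sigma_i$, $i\notin J$. The remaining blocks are then independent with law $\mu_N(\cdot\mid G)$. Under this conditional law, put
$$Q_l=\sup_xP\Big(\sum_{i\in J,\ i<l}D^i\sigma_i\in x+2RD^lB\Big),\qquad0\le l\le j .$$
If $l\notin J$, then $Q_{l+1}\le Q_l$, because $DB\subset B$.

Suppose $l\in J$ and the sum over $i\le l$ lies in $x+2RD^{l+1}B$. The sum over $i<l$ then lies in
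$$x+D^l(2RDB+RB)\subset x+2RD^lB .$$
Given that earlier sum, $\sigma_l$ must lie in a fixed translate of $2RDB$. By (8.5), $Q_{l+1}\le e^{2\nu N}|\det D|\,Q_l$.

It follows that, whenever $|J|\ge(1-2\nu)j$,
$$Q_j\le e^{2\nu Nj}|\det D|^{(1-2\nu)j}\le e^{\gamma Nj}|\det A|^{Nj}.$$
By Hoeffding's inequality, $P(|J|<(1-2\nu)j)\le e^{-2\nu^2j}$.

Given $k\le n\le\infty$, take $j=\lfloor k/N\rfloor$ and define
$$\rho_k(\cdot)=P\big(S_n\in\cdot\,,\ |J|\ge(1-2\nu)j\big).$$
Then $\rho_k\le\mu_n$, and its mass is at least $1-Ce^{-ck}$. The blocks outside $J$ and the independent remainder $S_n-S_{Nj}$ only translate the sum that defines $Q_j$. Since $A^kB\subset2RD^jB$, we obtain
$$\sup_x\rho_k(x+A^kB)\le e^{\gamma Nj}|\det A|^{Nj}\le Ce^{\gamma k}|\det A|^k .\qquad∎$$
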